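# Variational Free Energy of Convolutional Neural Network with and without Skip Connection

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagayasu and Watanabe bounded the Bayesian free energy of a Convolutional Neural Network (CNN) without skip connection. Their bound grows by $\frac12(9H+1)H\log n$ for each redundant layer, where $H$ is the number of pooled features of the data generating network. Their proof lets the convolutional parameters vary independently, as the mean-field variational approximation does. We ask what a layer really costs in that approximation. On images that are large compared with the depth, and under a rank condition, the cost is $\frac16(9H+2)H\log n$. For a fixed image size and large depth it is $\frac12\log n$. With skip connection it is zero. The denominator $6$ comes from overfitting: the variational posterior recovers two thirds of the cost of most necessary weights by using them to fit label noise.

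**Keywords.** Learning theory; Convolutional Neural Network; Variational Bayes; Free Energy

## 1 Introduction

Skip connections were introduced to make deep CNNs trainable [3]. Nagayasu and Watanabe [1] proposed that they also have a statistical advantage. Their upper bound on the Bayesian free energy is independent of depth with skip connection, and linear in depth without it. Upper bounds alone do not show that the two architectures differ.

In analytic singular models, the coefficient of $\log n$ in the free energy is a real log canonical threshold [4]. For deep ReLU networks, upper bounds have been obtained by switching off redundant units [1, 2]. The corresponding variational coefficient has been studied for mixtures [5] and three-layer networks [6, 7]. It agrees with the Bayesian one for models in normal crossing coordinates [8], but networks are trained in their original weights.

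For mean-field neural networks, Kurle et al. [9] identified a gap in the variational bound caused by parameter symmetries. Coker et al. [10] proved collapse to the prior at large width for odd activations. Farquhar et al. [11] argued that depth makes the approximation less restrictive. To our knowledge, the dependence of the variational coefficient of a ReLU network on depth has not been determined.

In this paper we determine it for the CNNs of [1]. The question is suggested by their proof, whose set of convolutional parameters is a box and so carries a product distribution. We prove lower bounds against all product distributions, and upper bounds with the same cost per layer. The construction combines two known phenomena: zero padding reveals position [13], and likelihood ratios of redundant networks can grow like $\log n$ [12].

Section 2 describes the networks and Section 3 the free energies. Section 4 states the theorems, and Section 5 evaluates them in examples. Sections 6 and 7 contain the discussion and conclusion. Appendix A contains the proofs.

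## 2 Convolutional Neural Network

The input $x\in[0,1]^{L\times L\times H_0}$ has a density $q(x)$ bounded between positive constants. The label is $y\in\{1,\dots,J\}$, with $J\ge2$. Distances between pixels are measured in the maximum norm.

Let $\sigma$ be the ReLU and $f^{(0)}=x$. The network without skip connection has $D$ convolutional layers,
$$
f^{(k)}_{l,j}=\sigma\Big(\sum_{p\in\{-1,0,1\}^2}\sum_i w^{(k)}_{p,j,i}\,f^{(k-1)}_{l+p,i}+b^{(k)}_j\Big),\qquad 1\le k\le D,
$$
where values outside the image are zero. A *unit* $(l,j)$ consists of a pixel and a channel.

Global average pooling of $f^{(D)}$ is followed by a fully connected ReLU network, called the *head*. Its $J$ logits, centered to have sum zero, are $z_\theta(x)$, where $\theta$ collects all weights and biases. The model is $p(\cdot|x,\theta)=\operatorname{softmax}z_\theta(x)$.

With skip connection, $D=1+MK_s$. At each layer $k=1+aK_s$, $1\le a\le M$, the array $f^{(k-K_s)}$ is added before the ReLU. We assume $K_s\ge2$, since a skip over one layer only adds the identity to its kernel.

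## 3 Free Energy in Variational Bayesian Learning

### 3.1 Variational Bayesian Learning

The prior density $\varphi$ is bounded between positive constants on $W=[-B,B]^d$. For independent data $(X_i,Y_i)$ from $q(x)q(y|x)$, and a density $\nu$ on $W$, put
$$
\ell_n(\theta)=\sum_{i=1}^n\log\frac{q(Y_i|X_i)}{p(Y_i|X_i,\theta)},\qquad
\mathcal V(\nu)=\mathbb E_\nu[\ell_n]+\mathrm{KL}(\nu\|\varphi).
$$
Let $K(\theta)=\mathbb E[\ell_n(\theta)]/n$, $S_n=-\frac1n\sum_i\log q(Y_i|X_i)$ and $S=\mathbb E[S_n]$. The Bayesian and variational free energies are
$$
F_n=nS_n+\inf_\nu\mathcal V(\nu),\qquad
\bar F_n=nS_n+\inf_{\nu=\nu_1\otimes\cdots\otimes\nu_d}\mathcal V(\nu).
$$
The factors $\nu_i$ are arbitrary and may depend on the data. The difference $\bar F_n-F_n$ is the least Kullback–Leibler divergence from a product distribution to the posterior.

### 3.2 Asymptotic coefficient

We write $\lambda_{VB}$ for any limit point of
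$$
\frac{\mathbb E[\bar F_n]-nS}{\log n}
$$
as $n\to\infty$ with the network fixed. Every bound below holds for all limit points.

## 4 Main Theorem

The data generating network has no skip connection, $D^*$ convolutional layers, and logits $z^*$. Its last convolutional layer has $H$ channels. A network with skip connection can be rewritten in this form by adding channels.

We write $C_*$ for constants that depend only on the data generating architecture, the depth of the learning head, and $K_s$. They do not depend on $D$, $L$, $B$ or the widths of the learning network.

We assume that the learning network is overparametrized in the following sense.

- Its depth satisfies $D\ge D^*$, or $M\ge D^*$ with skip connection.
- Its head has a hidden layer, as in [1], and is at least as deep as the true head.
- Its hidden widths are at least a sufficiently large $C_*$.
- The bound $B$ is sufficiently large, depending on $D$, $L$ and the true network but not on $n$.

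The lower bounds need only that the model contains the true distribution.

**Definition.** The data generating network has *flat rank* $\rho$ if there are a pixel $o$ and an image $x^0$ in the open cube with the following properties. The square of radius $2D$ about $o$ lies in the image, and $x^0$ has a single color on it. The function $z^*$ is affine near $x^0$, and the $J\times H_0$ matrix $\partial z^*/\partial x_o$ has rank $\rho$ there.

Always $\rho\le H$. Section 5 gives cases of equality.

**Theorem 4.1 (No skip connection, large images).** If $L\ge4D+1$ and the data generating network has flat rank $\rho$, then
$$
\frac{(9\rho+2)\rho}{6}\,D\ \le\ \lambda_{VB}\ \le\ \frac{(9H+2)H}{6}\,D+C_*\sqrt D .
$$

**Theorem 4.2 (No skip connection, large depth).** If $z^*$ is not constant and $\lceil L/2\rceil^2>H$, then
$$
\frac D2\le\lambda_{VB}\le\frac D2+C_*L,
\qquad
\mathbb E[F_n]\le nS+C_*L\log n+O(1).
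$$

**Theorem 4.3 (Skip connection).** If $L\ge2$, then $\lambda_{VB}\le C_*$.

The last theorem concerns a network drawn from the variational posterior.

**Theorem 4.4 (Overfitting).** In Theorem 4.1 let $\rho=H$. Let $\hat\nu$ minimize $\mathcal V$ over product distributions to within $1$. Then
$$
\limsup_{n\to\infty}\frac{\mathbb E\,\mathbb E_{\hat\nu}[\ell_n]}{\log n}\le-\frac{(9H-1)H}{3}\,D+C_*\sqrt D .
$$
When the right side is negative, $\mathbb E\,\mathbb E_{\hat\nu}[K(\theta)]$ has exact order $(\log n)/n$.

## 5 Examples

Suppose that the true head is a linear classifier, as in ResNet and in the experiment of [1]. The $J-1$ logit differences, shifted to be positive, can be computed at each pixel before pooling. We may therefore take $H=J-1$, whatever the original widths. For two classes, $\rho=H=1$ as soon as the derivative in the definition is nonzero. The cost of a layer on large images is then $\frac{11}6\log n$.

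For a general head, suppose that all true units are active on some one-color image. The derivative is then a product of the head matrices and the summed kernels. Its generic rank is the minimum of $J-1$, $H_0$ and the hidden widths. Thus $\rho=H$ generically whenever $H$ attains this minimum.

**Table 1.** Asymptotic cost per layer, in units of $\log n$, when $\rho=H$. All values are theoretical.

| | $H=1$ | $H=2$ | $H=3$ |
|---|---|---|---|
| Upper bound of [1], no skip | $5$ | $19$ | $42$ |
| Variational, no skip, $L>4D$ | $11/6$ | $20/3$ | $29/2$ |
| Variational, no skip, fixed $L\ge3$ | $1/2$ | $1/2$ | $1/2$ |
| Variational, skip | $0$ | $0$ | $0$ |

## 6 Discussion

### 6.1 Difference with or without Skip Connection

For a fixed image size, exact Bayesian learning has a coefficient bounded in depth even without skip connection. The mean-field approximation does not. By Theorem 4.2, its expected divergence from the posterior is $(D/2+O(L))\log n$. The posterior need only control the product of the gains of the layers, while a product distribution must control each gain. A skip connection has a fixed gain and removes this cost.

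### 6.2 Comparison to parameter counting

On large images with $\rho=H$, a product distribution must fix $9H^2$ weights in each layer to precision about $n^{-1/2}$. The biases can stay free, because their accumulated effect can be measured at a spare pixel.

The values at which the weights are fixed may be chosen after seeing the data. They can position a narrow ridge where it best fits the label noise. This gains $\frac13\log n$ per degree of freedom, and no ReLU network with bounded weights gains more. The $H$ rescaling symmetries of a layer gain nothing. The cost is therefore
$$
\frac{9H^2}{2}-\frac{9H^2-H}{3}=\frac{(9H+2)H}{6}.
$$

We have not determined the exact cost on large images when $\rho<H$, or the transition between Theorems 4.1 and 4.2. The upper bounds concern the global variational optimum, which an algorithm may not find. Theorem 4.4 does not give a lower bound for the averaged predictive distribution.

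## 7 Conclusion

In mean-field variational learning, a CNN without skip connection pays a free energy linear in its depth, and a CNN with skip connection does not. We found the cost per layer in two regimes. On large images it is not a parameter count, because overfitting contributes at the same order as the complexity term.

## References

1. S. Nagayasu, S. Watanabe, Free energy of Bayesian convolutional neural network with skip connection, arXiv:2307.01417 (2023).
2. S. Nagayasu, S. Watanabe, Bayesian free energy of deep ReLU neural network in overparametrized cases, arXiv:2303.15739 (2023).
3. K. He, X. Zhang, S. Ren, J. Sun, Deep residual learning for image recognition, CVPR (2016).
4. S. Watanabe, Algebraic analysis for nonidentifiable learning machines, Neural Computation 13 (2001).
5. K. Watanabe, S. Watanabe, Stochastic complexities of Gaussian mixtures in variational Bayesian approximation, JMLR 7 (2006).
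6. S. Nakajima, S. Watanabe, Variational Bayes solution of linear neural networks and its generalization performance, Neural Computation 19 (2007).
7. N. Nakano, S. Watanabe, Stochastic complexity of layered neural networks in mean field approximation, ICONIP (2005).
8. A. Bhattacharya, D. Pati, S. Plummer, Evidence bounds in singular models: probabilistic and variational perspectives, arXiv:2008.04537 (2020).
9. R. Kurle, R. Herbrich, T. Januschowski, Y. Wang, J. Gasthaus, On the detrimental effect of invariances in the likelihood for variational inference, NeurIPS (2022).
10. B. Coker, W. Bruinsma, D. Burt, W. Pan, F. Doshi-Velez, Wide mean-field Bayesian neural networks ignore the data, AISTATS (2022).
11. S. Farquhar, L. Smith, Y. Gal, Liberty or depth: deep Bayesian neural nets do not need complex weight posterior approximations, NeurIPS (2020).
12. K. Fukumizu, Likelihood ratio of unidentifiable models and multilayer neural networks, Annals of Statistics 31 (2003).
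13. M. A. Islam, S. Jia, N. Bruce, How much position information do convolutional neural networks encode?, ICLR (2020).
14. R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris 316 (1993).
15. R. M. Dudley, Central limit theorems for empirical measures, Annals of Probability 6 (1978).
16. S. Chatterjee, A simple invariance theorem, arXiv:math/0508213 (2005).
17. R. Adler, J. Taylor, Random Fields and Geometry, Springer (2007).

## Appendix A. Proof of Main Theorem

Throughout, $n$ is large. The positive constants $c,C$ may depend on everything except $n$, the data and the varying parameters.

### A.1 Inequalities

Put $g_\theta=z_\theta-z^*$, and write
$$
\|g\|^2=\int|g|^2q\,dx,\qquad |g|_n^2=\sum_{i=1}^n|g(X_i)|^2 .
$$
We call $\theta$ *near* if $|g_\theta|_n\le\log^2n$. This does not depend on the labels. Fix a bounded box $W'\supset W$. On it, $z_\theta(x)$ is bounded and Lipschitz in $(\theta,x)$.

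The *gate* of a unit or head neuron is $1$ if its preactivation is positive, and $0$ otherwise. If all gates are frozen, preactivations and logits are affine in $x$, polynomial in $\theta$, and affine in each single coordinate of $\theta$.

Let $\kappa_\theta(x)=\mathrm{KL}(q(\cdot|x)\|p(\cdot|x,\theta))$, and let $\xi_i$ be the one-hot vector of $Y_i$ minus $q(\cdot|X_i)$. Then
$$
\ell_n(\theta)=\sum_i\kappa_\theta(X_i)-\sum_i\langle\xi_i,g_\theta(X_i)\rangle .
$$
Taylor's formula for bounded centered logits gives
$$
c|g_\theta|^2\le\kappa_\theta\le|g_\theta|^2,\qquad
|\kappa_\theta-\kappa_{\theta'}|\le(|g_\theta|+|g_{\theta'}|)\,|g_\theta-g_{\theta'}| .
$$

**Lemma A.1.** On an event $\Omega$ of probability at least $1-n^{-2}$, all $\theta,\theta'\in W'$ satisfy
$$
\Big|\sum_i\langle\xi_i,(g_\theta-g_{\theta'})(X_i)\rangle\Big|\le C\sqrt{\log n}\,|g_\theta-g_{\theta'}|_n+C, \tag{1}
$$
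$$
\big||g_\theta|_n^2-n\|g_\theta\|^2\big|\le\tfrac n2\|g_\theta\|^2+C\|g_\theta\|_\infty^2\log n+C, \tag{2}
$$
$$
\ell_n(\theta)\ge c|g_\theta|_n^2-C\log n. \tag{3}
$$
If moreover $\theta,\theta'$ are near and $|g_\theta-g_{\theta'}|_n\le\log^{-2}n$, then $|\ell_n(\theta)-\ell_n(\theta')|\le C$ on $\Omega$.

*Proof.* A grid of mesh $1/n$ in $W'$ has polynomially many points. On the grid, (1) follows from Hoeffding's inequality conditional on the inputs, and (2) from Bernstein's inequality, with a union bound. Lipschitz continuity extends both to $W'$. The other claims follow from (1) and the bounds on $\kappa_\theta$. For (3), take $\theta'$ to be a true parameter. ∎

The next lemma is the source of the exponent $1/3$.

**Lemma A.2.** Fix the inputs and all but $k$ coordinates of $\theta\in W'$. The near parameters can be divided into at most $n^{k/3}\log^Cn$ sets, in each of which $|g_\theta-g_{\theta'}|_n\le\log^{-2}n$. The bound is uniform in the fixed quantities.

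*Proof.* Let $u\in\mathbb R^k$ be the varying coordinates, and put $\delta=n^{-1/3}\log^{-2}n$. Associate $O(n)$ bits with $u$: all gates at all inputs, and the indicators of $u_j>a/n$ for all integers $a$ with $a/n$ in the range of $u_j$.

Each bit is determined by the signs of boundedly many polynomials in $u$ of bounded degree. Any $N$ such polynomials have $O(N^k)$ sign patterns [14]. Hence any $N$ bits take $O(N^k)$ joint values.

Following Dudley [15], sample $C\delta^{-1}\log n$ bit positions at random. Two bit vectors that differ in more than $\delta n$ places agree on the sample with probability at most $n^{-2k-1}$. There are $O(n^{2k})$ pairs, so some sample separates all such pairs. The values of this sample divide the parameters into $O((\delta^{-1}\log n)^k)$ classes. Within a class, parameters differ by $O(\delta)$, and any two have different gates at no more than $\delta n$ inputs.

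Fix $u_0$ in a class. Let $\tilde z_u(X_i)$ be the output of parameter $u$ with the gates that $u_0$ has at $X_i$. It equals $z_u(X_i)$ except at $\delta n$ inputs or fewer, and both are always within $C\delta$ of $z_{u_0}(X_i)$. Thus
$$
|z_u-\tilde z_u|_n^2\le Cn\delta^3=C\log^{-6}n .
$$
The inputs fall into boundedly many groups according to the gates of $u_0$, and $\tilde z_u$ is affine on each group. So the vectors $\tilde z_u$ lie in a linear space of bounded dimension. For near $u$ they lie in a ball of radius $C\log^2n$. Cover this ball by $\log^Cn$ sets of diameter $\frac12\log^{-2}n$. ∎

**Lemma A.3.** Consider a network without skip connection. Suppose that, for all small $\epsilon$, the set $\{\theta\in W:\|g_\theta\|\le\epsilon\}$ is covered by at most $C$ Borel sets $V$. Suppose that each $V$ has a set $I$ of $P$ coordinates such that:

1. for $i\in I$, every line parallel to the $i$-th axis meets $V$ in length at most $C\epsilon$;
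2. $I$ contains $s$ weights, called *pivots*, which enter distinct convolutional channels and have absolute value at least $c$ on $V$.

Then $\lambda_{VB}\ge P/6+s/3$. Moreover, on $\Omega$, every product distribution $\nu$ that minimizes $\mathcal V$ to within $1$ has $\mathrm{KL}(\nu\|\varphi)\ge(P/2-o(1))\log n$.

*Proof.* **Removing the symmetries.** Fix $V$ and write $\theta=(u,v)$, with $u=\theta_I$. Dividing the incoming parameters of a channel by a positive number, and multiplying its outgoing weights by that number, preserves $z_\theta$. Doing this in order of layers makes all pivots $\pm1$. The factors depend only on $u$, and are bounded above and below. Take $W'$ large enough to contain the rescaled parameters.

A change of variables in $v$ now gives, for every $u$,
$$
\int e^{-\ell_n(u,v)}\mathbf 1\{(u,v)\in V\text{ is near}\}\,dv\le CT_V, \tag{4}
$$
where
$$
T_V=\int\sup_{u'}\,e^{-\ell_n(u',v)}\mathbf 1\{(u',v)\in W'\text{ is near}\}\,dv,
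$$
and $u'$ ranges over vectors with pivots $\pm1$.

For fixed $v$ and inputs, apply Lemma A.2 with $k=P-s$ to each choice of signs, and choose one parameter in each resulting set. On $\Omega$, Lemma A.1 bounds the supremum by $C$ times the sum of $e^{-\ell_n}$ over these parameters. Each term has conditional expectation $1$. Hence $\mathbb E[\mathbf 1_\Omega T_V]\le n^{(P-s)/3}\log^Cn$.

Take $\epsilon=2n^{-1/2}\log^2n$. By Markov's inequality, with probability $1-O(1/\log n)$, the event $\Omega$ holds and all integrals (4) are at most
$$
T=n^{(P-s)/3}\log^Cn .
$$
We work on this event.

**Bounding a product distribution.** A box of side $1/n$ at a true parameter has $\mathcal V\le C\log n$. It therefore suffices to consider products $\nu$ with $\mathcal V(\nu)\le C\log n$. By (3), they satisfy $\mathbb E_\nu|g_\theta|_n^2\le C\log n$. By (2), every near parameter in $W$ lies in some $V$.

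Each of the following sets has $\nu$-measure $O(1/\log n)$.

- The parameters that are not near. This is Markov's inequality.
- The $\theta\in V$ with $\nu_i(\theta_i)<1/(\epsilon\log n)$ for some $i\in I$. Integrate first in $\theta_i$, using independence and condition 1.
- The near $\theta\in V$ with $\prod_{i\notin I}\nu_i(\theta_i)<e^{-\ell_n(\theta)}/(T\log n)$. Integrate first in $v$, using (4).

Outside their union $Z$,
$$
\ell_n(\theta)+\log\nu(\theta)\ge P\log\frac1{\epsilon\log n}-\log(T\log n)
\ge\Big(\frac P6+\frac s3\Big)\log n-C\log\log n .
$$
By (3) and $\nu\log\nu\ge-1/e$, we have $\int_Z(\ell_n+\log\nu)\,\nu\ge-C$. Since $\varphi$ is bounded, $\mathcal V(\nu)$ obeys the displayed lower bound, with a larger $C$.

On the rest of $\Omega$ we have $\mathcal V\ge-C\log n$, and off $\Omega$ we have $\mathcal V\ge-Cn$. Taking expectations proves the first claim.

For the second claim, replace the third set by the set where some $\nu_i(\theta_i)<1/\log n$. This also has measure $O(1/\log n)$. Outside the new union, $\log\nu\ge\frac P2\log n-C\log\log n$. Integrate as before. ∎

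### A.2 Notations of parameters

A *design* gives each parameter either a value or an interval independent of $n$. We call these parameters *tuned* and *free*, respectively. The *essential box* replaces each tuned value by an interval of length $n^{-1/2}$ about it.

As in [1, 2], all parameters entering or leaving unused channels and neurons are free in $[-2,-1]$. These units output zero, because their inputs are nonnegative.

If $P$ parameters are tuned, the uniform distribution $\nu$ on the essential box is a product, and
$$
\mathrm{KL}(\nu\|\varphi)\le\tfrac P2\log n+C. \tag{5}
$$
If the design outputs $z^*$ for all values of its free parameters, then $K\le C/n$ on the box. In that case
$$
\lambda_{VB}\le P/2. \tag{6}
$$

We describe tuned layers as programs acting on *registers*, which are bounded real $L\times L$ arrays. A step replaces each register by an affine combination of registers and their unit shifts, or by the positive part of such a combination. Zeros enter at the border during a shift. If each register is stored as its positive and negative parts, a step is one convolutional layer. Our programs use at most $C_*$ registers, so each step tunes at most $C_*$ parameters.

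The following operations take $O(R)$ steps.

- **(P1)** Apply a polynomial of degree at most $R$ in one shift, by Horner's rule.
- **(P2)** Create the indicator of a rectangle whose sides lie within distance $R$ of parallel sides of the image. Shift the constant array $1$, then take complements and intersections $\sigma(\chi+\chi'-1)$.
- **(P3)** Multiply a register $0\le f\le C$ by an indicator $\chi$, using $\chi f=\sigma(f-C(1-\chi))$.

Every design first computes the last true convolutional output $f^*$, keeping a copy of the input. It suffices that the sums $\sum_lf^*_{l,j}$ can be recovered linearly from the final pooled channels. The first layer of the head absorbs this linear map, and the head then imitates the true head.

Spare layers are tuned to the identity on the used channels. By (6), this alone proves each upper bound when $D$ is too small for the corresponding construction below. All implied constants in counts of layers and parameters are of type $C_*$.

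### A.3 No Skip Connection Case: lower bounds

Suppose that $z^*$ is affine on a ball in the input cube of radius at least $c$. For any $\theta$, pass through the units in order, and halve the radius each time to make the next gate constant. This gives a ball of radius bounded below on which all gates have fixed values $G$. The function $g_\theta$ is affine there, so
$$
|\partial_xz_\theta-\partial_xz^*|\le C\|g_\theta\| \tag{7}
$$
on this smaller ball.

**Proof of the lower bound in Theorem 4.2.** Choose a ball on which $z^*$ is affine and some entry $A^*$ of its Jacobian is nonzero. Let $A_G(\theta)$ be that entry for the network with frozen gates $G$. If $\|g_\theta\|\le\epsilon$, then (7) gives $|A_G(\theta)-A^*|\le C\epsilon$ for some $G$.

The polynomial $A_G$ is linear and homogeneous in the weights of each convolutional layer. For small $\epsilon$, each layer therefore has a weight $w$ with $|w\,\partial_wA_G|\ge c$. Both factors are bounded above, so both are bounded below. Take these $D$ weights as $I$, all of them pivots, and put
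$$
V=\{\theta\in W:\ |A_G-A^*|\le C\epsilon,\ \ |\partial_iA_G|\ge c\ (i\in I),\ \ |\theta_i|\ge c\ (i\text{ a pivot})\}. \tag{8}
$$
There are boundedly many such sets. They satisfy condition 1 of Lemma A.3 because $A_G$ is affine in each coordinate. The lemma, with $P=s=D$, gives $\lambda_{VB}\ge D/2$. ∎

**Lemma A.4.** Let $x^0,o$ be as in the definition of flat rank, and fix a neighborhood of $x^0$. For every $\theta$, this neighborhood contains a ball of radius at least $c$ with the following property. For each $k$, the gates of layer $k$ within distance $2D-k$ of $o$ depend only on the channel.

*Proof.* Freeze the gates of earlier layers to values that depend only on layer and channel. A preactivation of layer $k$ then becomes an affine function $\psi$ of an input patch of radius $k$. There are boundedly many such functions. By induction on $k$, it suffices to give each nonzero $\psi$ a single strict sign over all placements of its patch in the square of radius $2D$.

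Consider the image
$$
x_{l,i}=x^0_{l,i}+\gamma\,\zeta_1^{l_1}\zeta_2^{l_2}\zeta_3^{i},\qquad \gamma,\zeta_1,\zeta_2,\zeta_3>0 .
$$
At placement $l$, the value of $\psi$ is $\psi_0+\gamma\zeta_1^{l_1}\zeta_2^{l_2}\psi_1(\zeta)$. Here $\psi_0$ is its value on the one-color patch, and $\psi_1$ is a Laurent polynomial. They are not both zero. Generic $\zeta$ and small $\gamma$ therefore give the required signs.

The signs persist under small changes of $x$ and of the functions $\psi$. Tuples of affine functions normalized to norm one form a compact set, so the radius can be chosen uniformly in $\theta$. ∎

**Proof of the lower bound in Theorem 4.1.** Apply (7) inside the ball of Lemma A.4. A path from input pixel $o$ is within distance $k\le2D-k$ of $o$ at layer $k$. Pooling sums over all these paths. Therefore
$$
\frac{\partial z_\theta}{\partial x_o}=A_G(\theta)=L^{-2}A_{\rm head}\,G_D\bar w^{(D)}\cdots G_1\bar w^{(1)},
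\qquad \bar w^{(k)}=\sum_pw^{(k)}_p ,
$$
where the $G_k$ are diagonal gate matrices and $A_{\rm head}$ is the Jacobian of the frozen head.

If $\|g_\theta\|\le\epsilon$, this matrix is within $C\epsilon$ of $A^*=\partial z^*/\partial x_o$. For small $\epsilon$ it has a $\rho\times\rho$ minor of absolute value at least $c$.

For each $k$, write $A_G=A_+\bar w^{(k)}A_-$. The Cauchy–Binet formula gives sets $I_+,I_-$ of $\rho$ channels for which three minors are bounded away from zero: a minor of $A_+$ with columns $I_+$, the minor of $\bar w^{(k)}$ on $I_+\times I_-$, and a minor of $A_-$ with rows $I_-$.

For $j\in I_+$, $i\in I_-$ and each of the nine offsets $p$,
$$
\partial A_G/\partial w^{(k)}_{p,j,i}=(\text{column }j\text{ of }A_+)\,(\text{row }i\text{ of }A_-)
$$
has norm at least $c$. For each $j\in I_+$, the middle minor shows that one of these weights has absolute value at least $c$. Take it as a pivot.

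The sets (8) now satisfy Lemma A.3 with $P=9\rho^2D$ and $s=\rho D$. ∎

### A.4 No Skip Connection Case: upper bounds

**Proof of the upper bounds in Theorem 4.2.** Choose $H+1$ pixels at mutual distance at least $2$. We use $m=D-O(L)$ middle layers.

In $O(L)$ steps, (P1)–(P3) collect each sum $\sum_lf^*_{l,j}$ at a corner and move it to the $j$-th chosen pixel of a single channel. Add $2m+1$ at all $H+1$ chosen pixels, and leave the other pixels zero.

In each middle layer, tune the central weight of this channel to $1$. Leave its other eight weights and its bias free in $[-2,-1]$. The zero pixels stay zero. The chosen pixels stay positive and all receive the same increment.

A further $O(L)$ steps separate the chosen pixels into different channels. Subtracting the last from the others recovers the sums. The design tunes $m+O(L)$ parameters, so (6) gives $\lambda_{VB}\le D/2+C_*L$.

For $F_n$, let the first $m-1$ central weights range over $[1,2]$, and let the last be the reciprocal of their product. All partial products are at least $1$, so the chosen pixels again stay positive. They end with a common increment. Thicken the last central weight and the other tuned parameters by $n^{-1/2}$. This gives a set of volume at least $cn^{-C_*L}$ on which $K\le C/n$. Use its uniform distribution in the formula for $F_n$. ∎

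For Theorem 4.1, we build many boxes of equal size. Each adds a different ridge to the true logits. Let $r\ge2$ be an integer, and put
$$
m=r^2,\qquad d'=(9H^2-H)m,\qquad \eta=n^{-1/(2r)},\qquad t=n^{-1/3}\log n .
$$

**Lemma A.5.** Suppose that $D\ge m+C_*r$ and $L\ge C_*r$. There are an input coordinate $x_\circ$, a vector $x'$ of $d'$ other input coordinates, and a map $a:[0,\eta]^{d'}\to\mathbb R^{d'}$ satisfying
$$
|a(e)|\le C\eta,\qquad |a(e)-a(e')|\ge c|e-e'|,
$$
with the following property. Put $\psi_e(x)=x_\circ-\frac12+\langle a(e),x'\rangle$. For every $e$ and $\alpha\in[0,1]$, there is a design with at most $9H^2m+C_*(D-m)$ tuned parameters on whose essential box
$$
z_\theta(x)=z^*(x)+\alpha\max(t-|\psi_e(x)|,0)\,v_1+O(n^{-1/2}) \tag{9}
$$
uniformly. Here $v_1$ is the first coordinate vector, centered.

*Proof.* **Layout.** A *type* is an index $\tau=(p,j,i)$ of an $H$-channel kernel, other than the indices $(0,i,i)$. There are $9H^2-H$ types.

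For each type choose probe pixels $l(\tau,k)$, $1\le k\le m$. They form an $r\times r$ lattice of spacing $3$, numbered row by row, so $k$ is an affine function of position. Choose one more pixel $l_\circ$. Keep all these pixels at mutual distance at least $3$. Let $x_{\tau,k}$ and $x_\circ$ be the first input channel at these pixels, and put $x'=(x_{\tau,k})$.

These pixels and their neighbors fit in a square $\Gamma$ of side $O(r)$. Take a translate $\Gamma'$ and a reference pixel $l_\bullet$. For some $R=O(r)$, we can place all three in the upper left $R\times R$ corner. We keep them at distance more than $2r$ from each other, from the border, and from
$$
Q=\{R+1,\dots,L-R\}^2 .
$$

**Encoding.** Using (P2) and (P3), move the content of the top $R$ rows of $f^*$ down by one pixel, adding it to what is below. Repeat this $R$ times, and do the same from the other three sides. The result $\tilde f\ge0$ is supported in $Q$ and has the same channel sums as $f^*$.

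Form an $H$-channel array that equals $m+1$, with the following exceptions.

- On $Q$ it equals $m+1+\tilde f$.
- At the *probe unit* $(l(\tau,k),i)$, where $\tau=(p,j,i)$, it equals $k-\frac12+\frac14x_{\tau,k}$.
- At $(l_\circ,1)$ it equals $m+1+x_\circ$.
- On $\Gamma'$ it is a copy of the pattern on $\Gamma$, with $x_\circ=0$ and $x'=0$.

Applying (P1) in both directions to a single pixel creates the indicator and the coordinate functions of a lattice. Hence the encoding takes $O(r)$ steps.

**Middle layers.** In the $k$-th of the next $m$ layers, tune the weights $(0,i,i)$ to $1$, and the weight of type $\tau$ to $e_{\tau,k}$. Leave the biases free in $[-1-\frac1{10m},-1]$.

At $e=0$, a probe unit numbered $k$, and its copy, is active before layer $k$ and inactive from layer $k$ on. All other units are always active. Every preactivation has absolute value at least $1/4$. The gates are therefore the same for all $e\in[0,\eta]^{d'}$, all inputs and all allowed biases.

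Expand each final value as a sum over paths that start at an encoded value or a bias. A path that travels distance $r$ or more contains at least $r$ entries of $e$. All such paths together contribute $O(\eta^r)=O(n^{-1/2})$.

**Recovering the true features.** Let $Q^+$ be the set of pixels within distance $r$ of $Q$. The $r$-neighborhood of any pixel of $Q^+$, or of $l_\bullet$, lies in the image and avoids $\Gamma\cup\Gamma'$. The constant $m+1$ and the biases therefore contribute equally at all these pixels, up to $O(n^{-1/2})$.

The paths from a pixel of $Q$ that stay within distance $r$ of it have a total weight matrix $\Pi(e)=\mathrm{Id}+O(\eta)$, which does not depend on the pixel. So the final array $f$ satisfies
$$
\sum_{l\in Q^+}f_l-|Q^+|\,f_{l_\bullet}=\Pi(e)\sum_lf^*_l+O(n^{-1/2}).
$$
The matrix $\Pi(e)$ has a bounded inverse.

**Recovering $\psi_e$.** Add the final values at $(l_\circ,1)$ and at all units $(l(\tau,k)-p,\,j)$, where $\tau=(p,j,i)$. Subtract the corresponding sum in $\Gamma'$. Constants and biases cancel up to $O(n^{-1/2})$. What remains is
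$$
c_\circ(e)\,x_\circ+\sum_{\tau,k}c_{\tau,k}(e)\,x_{\tau,k}+O(n^{-1/2}),
$$
where the coefficients are polynomials in $e$ and $c_\circ(0)=1$.

A path from a probe to a summed unit needs at least one entry of $e$. By the spacing, a path with exactly one entry must use the probe's own type, in one of the layers $1,\dots,k$. Thus
$$
c_{\tau,k}(e)=\tfrac14\sum_{k'\le k}e_{\tau,k'}+O(|e|^2).
$$
The map $a=(c_{\tau,k}/c_\circ)$ vanishes at $0$ and has an invertible derivative there. This gives both bounds on $a$.

**Decoding.** In $O(r)$ steps, create the indicators needed for the sums above and apply (P3). After pooling, the true features and $\psi_e$ are affine functions of the pooled channels, with bounded coefficients and errors $O(n^{-1/2})$. Three neurons of the head compute
$$
\max(t-|\psi|,0)=\sigma(\psi+t)-2\sigma(\psi)+\sigma(\psi-t).
$$
Carry this value to the output and add $\alpha$ times it to the first logit. Lipschitz continuity extends (9) from the design to its essential box. ∎

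**Proof of the upper bound in Theorem 4.1.** Take the largest $r$ with $r^2+C_*r\le D$, so that $D-m=O(r)$. Let $e$ range over a grid of spacing $t\log n$ in $[0,\eta]^{d'}$. Its cardinality $N$ satisfies
$$
\log N=\Big(d'\Big(\frac13-\frac1{2r}\Big)+o(1)\Big)\log n .
$$

Let $p_e$ be the model given by (9) without the error term, and put $U_e=\log\big(p_e(Y|X)/q(Y|X)\big)$. Integration in $x_\circ$ gives $-\mathbb EU_e\asymp\alpha^2t^3$. Choose $\alpha=\alpha_e\asymp1/\log n$ so that
$$
n\,\mathbb EU_e=-\log N .
$$
Then
$$
\max_e|U_e|\le Cn^{-1/3}\,\mathbf 1\{|x_\circ-\tfrac12|\le C\eta\}. \tag{10}
$$
Expanding $\mathbb E\exp U_e=1$ gives $n\operatorname{Var}U_e=(2+o(1))\log N$, uniformly in $e$.

For distinct grid points, $U_eU_{e'}\ne0$ requires $|\psi_e|<t$ and $|\langle a(e)-a(e'),x'\rangle|<2t$. This has probability at most $Ct/\log n$. Hence $n\operatorname{Cov}(U_e,U_{e'})\le C$.

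Let $(Z_e)$ be a centered Gaussian vector with covariance $n\operatorname{Cov}U$. The Sudakov–Fernique inequality [17] states that, among centered Gaussian vectors, larger mean square increments give a larger expected maximum. Comparison with independent variables of variance $(2-o(1))\log N$ gives
$$
\mathbb E\max_eZ_e\ge(2-o(1))\log N .
$$

We transfer this to the data by Lindeberg replacement, as in [16]. With $\beta=\log n$, the function $\Phi(z)=\beta^{-1}\log\sum_e\exp(\beta z_e)$ is within $C$ of $\max_ez_e$. Its third derivative in direction $v$ is at most $8\beta^2\|v\|_\infty^3$ in absolute value.

Replace the $n$ centered copies of $U$, one at a time, by Gaussian vectors with the same covariance. By Taylor's formula, (10) and the Gaussian maximal inequality, $\mathbb E\Phi$ changes in total by at most
$$
C\beta^2\big(\eta+n^{-1/2}\log^3n\big)=o(1).
$$
Restoring the mean, we obtain
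$$
\mathbb E\max_e\sum_iU_e(X_i,Y_i)\ge(1-o(1))\log N. \tag{11}
$$

Let $\nu_e$ be uniform on the essential box for $(e,\alpha_e)$, and put
$$
\Delta_e=\mathbb E_{\nu_e}\log\frac{p_e(Y|X)}{p(Y|X,\theta)} .
$$
By (9), $|\Delta_e|\le Cn^{-1/2}$. Its mean would be $O(1/n)$ if $Y$ had law $p_e$. Changing that law to $q$ changes the mean by $O(n^{-1/2}\alpha_et^2)=o(1/n)$. Hoeffding's inequality therefore gives
$$
\mathbb E\max_e\sum_i\Delta_e(X_i,Y_i)\le C\sqrt{\log n}.
$$

Now $\mathbb E_{\nu_e}[\ell_n]=\sum_i(\Delta_e-U_e)(X_i,Y_i)$. Choose the $e$ that attains the maximum in (11), and use (5). This yields
$$
\lambda_{VB}\le\frac{9H^2m}{2}-(9H^2-H)\,m\Big(\frac13-\frac1{2r}\Big)+C_*r
\le\frac{(9H+2)H}{6}D+C_*\sqrt D .\qquad∎
$$

**Proof of Theorem 4.4.** Section A.3 and the second claim of Lemma A.3 give
$$
\mathbb E\,\mathrm{KL}(\hat\nu\|\varphi)\ge\big(\tfrac92H^2D-o(1)\big)\log n .
$$
Subtracting this from the upper bound of Theorem 4.1 proves the first assertion.

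Inequalities (2) and (3) give $\mathbb E\,\mathbb E_{\hat\nu}\|g_\theta\|^2\le C(\log n)/n$. The functions $g_\theta$ are uniformly bounded and Lipschitz, and $q$ is bounded below. It follows that $\mathbb E\,\mathbb E_{\hat\nu}\|g_\theta\|_\infty^2\to0$.

On $\Omega$, (1) gives $-\ell_n(\theta)\le C\sqrt{\log n}\,|g_\theta|_n+C$. If $\mathbb E\,\mathbb E_{\hat\nu}[\ell_n]\le-c\log n$, the Cauchy–Schwarz inequality then gives $\mathbb E\,\mathbb E_{\hat\nu}|g_\theta|_n^2\ge c\log n$. By (2), $\mathbb E\,\mathbb E_{\hat\nu}\|g_\theta\|^2\ge c(\log n)/n$. Since $K(\theta)\asymp\|g_\theta\|^2$, the second assertion follows. ∎

### A.5 Skip Connection Case

Switching off the inner layers of a block, as in [1], still leaves its last bias added to the signal. Tuning these biases would cost an amount linear in depth, so we cancel them instead.

**Proof of Theorem 4.3.** A block can perform any program step. Its inner layers copy the used channels, and its last layer uses the kernel of the step minus the identity. This tunes at most $C_*$ parameters. Unused channels remain zero.

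Compute $f^*$. By (P2) and (P3), a bounded number of steps add the content of one corner pixel to a neighboring pixel and set the corner to zero.

In every following block, except a bounded number at the end, leave all inner channels unused. Leave the weights of the last layer free in $[-2,-1]$, and its biases on the used channels free in $[1,2]$. Such a block has no tuned parameter, and adds a constant to each used channel.

The corner pixel records the sum of these constants. The resulting array $f$ therefore satisfies
$$
\sum_lf_{l,j}-L^2f_{\mathrm{corner},j}=\sum_lf^*_{l,j}.
$$
The last blocks copy the corner values into separate channels, so the head can form this difference. The design outputs $z^*$ and tunes at most $C_*$ parameters. Inequality (6) completes the proof. ∎
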